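\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem*}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\dX}{d_{\mathcal X}}

\begin{document}
\title{Reduced Value Iteration for Linear Gaussian Information Acquisition: Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced value iteration (RVI) plans the path of a mobile sensor by searching a tree of Kalman filter covariances. It discards a node that is redundant up to a tolerance $\epsilon$ with respect to nodes within distance $\delta$. The known bound on its log-determinant error depends on the peak estimation error and, for $\delta>0$, can grow faster than exponentially in the horizon $T$. This paper determines the worst-case error under the same assumptions: process noise covariance at least $\lambda I$, an $L_f$-Lipschitz motion model, and a sensor information matrix with relative Lipschitz constant $L_m$. For an $n$-dimensional target the error is at most $(n-1)\log\max\{a,b\}+\log b$, where $a=1+\epsilon/\lambda$ and $b=1+L_m\delta\sum_{s=1}^{T-1}L_f^s$. This is the exact supremum over time-varying models whenever $T\ge3$ and $L_m>0$. Further bounds, not claimed to be sharp, cover static and controllable targets with singular process noise and, for small $\delta$, sensors whose viewing direction changes.
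\end{abstract}

\section{Introduction}
A robot that maps a gas field or follows a moving target has to decide where to take its next measurements. For linear Gaussian models, the covariance of its estimate depends on its path but not on the measured values. Planning then becomes a search in a tree of covariance matrices \cite{LeNy}. The tree has exponential size and must be pruned, so one needs to know how much accuracy pruning can lose.

For sensor scheduling, Vitus et al.\ \cite{Vitus10}, \cite{Vitus12} introduced pruning by $\epsilon$-algebraic redundancy and proved an error bound linear in $\epsilon$; see \cite{Survey} for a recent survey. Atanasov, Le Ny, Daniilidis, and Pappas \cite{ALDP} extended the method to mobile sensors by comparing nodes whose sensor states are within distance $\delta$. They called it reduced value iteration (RVI). Later work developed an anytime multi-robot version \cite{Anytime} and asymptotically optimal sampling-based planners \cite{Kantaros}. To our knowledge, \cite[Thm.~4]{ALDP} remains the best guarantee for RVI. It involves the peak error of the unknown optimal policy. For $\delta>0$, it can grow exponentially in the horizon even when the vehicle dynamics are contractive.

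The contribution of this paper is the exact worst-case error of RVI over the time-varying models admitted in \cite{ALDP}, for every horizon $T\ge3$. The algorithm and the assumptions are unchanged. The worst-case error does not involve the peak estimation error. It is bounded in $T$ for contractive vehicle dynamics, at most logarithmic for nonexpansive ones, and at most linear otherwise. A companion bound is at least as good as \cite[Thm.~4]{ALDP} on every instance. We also relax, one at a time, the requirements of nonsingular process noise and of a fixed observed subspace.

Several ingredients are known. Following a convex combination of nodes near the optimal path comes from \cite[Lemma~7]{ALDP}, and comparison with a fixed-gain filter is classical \cite{AM}. We charge the tolerance $\epsilon$ to the process noise. This is an instance of the idea behind relaxed dynamic programming \cite{LR}, which Alriksson and Rantzer applied to sensor scheduling \cite{AR}. These ingredients give a bound in which $\epsilon$ causes a loss in all $n$ directions of the target space. The sharp bound requires a new potential function, which exploits the order in which RVI examines the nodes and shows that one of these $n$ losses cannot occur. The matching examples are also new.

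Section~\ref{sec:prob} describes the problem and the algorithm. Section~\ref{sec:comp} gives a comparison principle. The sharp bounds are stated in Section~\ref{sec:bounds}, and Section~\ref{sec:app} treats models outside the standard assumptions. The Appendices contain the proofs.

\section{Problem Formulation}
\label{sec:prob}
\subsection{Active information acquisition}
For $t=1,\ldots,T$, the sensor state $x_t$, the target state $y_t\in\mathbb R^n$, and the measurement $z_t$ obey
\begin{align*}
x_t&=f_t(x_{t-1},u_{t-1}),\\
z_t&=H_t(x_t)y_t+v_t, & v_t&\sim\mathcal N(0,N_t(x_t)),\\
y_{t+1}&=A_ty_t+w_t, & w_t&\sim\mathcal N(0,W_t).
\end{align*}
The sensor moves in a metric space $(\mathcal X,\dX)$ from a given state $x_0$, and the controls belong to a finite set $\mathcal U$. The prior of $y_1$ is Gaussian with covariance $\Sigma_0\succeq0$. The noises and $y_1$ are independent, and $N_t(x)\succ0$. Put
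\[
G_t(x):=N_t(x)^{-1/2}H_t(x),\quad M_t(x):=G_t(x)^\top G_t(x).
\]
The covariance of $y_{t+1}$ given $z_{1:t}$ is $\Sigma_t=\rho_{t,x_t}(\Sigma_{t-1})$, where
\[
\rho_{t,x}(\Sigma):=A_t\bigl(I+\Sigma M_t(x)\bigr)^{-1}\Sigma A_t^\top+W_t .
\]
Maximizing the mutual information between $y_{T+1}$ and $z_{1:T}$ reduces to the following problem \cite[Thm.~1]{ALDP}.

\begin{problem*}[Active Information Acquisition]
Choose $u_0,\ldots,u_{T-1}\in\mathcal U$ to minimize $\log\det\Sigma_T$.
\end{problem*}

The assumptions of \cite{ALDP}, in the time-varying form allowed there, are as follows. Each is required for all $t$, $x$, $x'$, and $u$.

\begin{assumption}[Motion continuity]
\label{as:f}
$\dX(f_t(x,u),f_t(x',u))\le L_f\,\dX(x,x')$.
\end{assumption}

\begin{assumption}[Observation continuity]
\label{as:m}
$M_t(x)\preceq(1+L_m\dX(x,x'))M_t(x')$.
\end{assumption}

\begin{assumption}[Nonsingular process noise]
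\label{as:w}
$W_t\succeq\lambda I$ for a constant $\lambda>0$.
\end{assumption}

\subsection{Reduced value iteration}
Fix $\epsilon,\delta\in[0,\infty)$. RVI \cite[Alg.~2]{ALDP} starts from $S_0=\{(x_0,\Sigma_0)\}$ and builds $S_t$ from $S_{t-1}$ in three steps.
\begin{enumerate}
\item Form the set $C_t$ of all children $(x^+,\rho_{t,x^+}(\Sigma))$, where $(x,\Sigma)\in S_{t-1}$, $u\in\mathcal U$, and $x^+=f_t(x,u)$.
\item Starting with $S_t=\emptyset$, scan $C_t$ in order of increasing determinant. Ties are broken arbitrarily.
\item Discard the current node $(x,\Sigma)$ if there are nodes $(x^i,\Sigma^i)$ already in $S_t$ and weights $\alpha_i\ge0$ with sum one such that
\begin{equation}
\label{eq:prune}
\dX(x,x^i)\le\delta\ \ \forall i,\qquad \textstyle\sum_i\alpha_i\Sigma^i\preceq\Sigma+\epsilon I.
\end{equation}
Otherwise add it to $S_t$.
\end{enumerate}
The output cost $V_T^{\epsilon,\delta}$ is the least value of $\log\det\Sigma$ in $S_T$. The first node scanned is always kept, so this is also the least value in $C_T$.

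\subsection{Notation}
Fix optimal controls $u_t^*$, with states $x_t^*$, covariances $\Sigma_t^*$, and cost $V_T^*$. The \textit{gap} is $V_T^{\epsilon,\delta}-V_T^*\ge0$. The peak error is $\beta_*:=\max_{1\le t\le T}\|\Sigma_t^*\|$, where $\|\cdot\|$ is the spectral norm. Let
\[
r_t:=\delta\sum_{s=1}^{t-1}L_f^s,\qquad b:=1+L_mr_T.
\]
Thus $r_1=0$ and $r_t=L_f(r_{t-1}+\delta)$ for $t\ge2$. Under Assumption~\ref{as:w}, also let
\[
a:=1+\frac\epsilon\lambda,\quad \kappa:=\max\{a,b\},\quad D:=V_T^*-\log\det W_T\ge0.
\]
When $\delta=0$ we have $r_t=0$ and $b=1$. In that case, Assumptions~\ref{as:f} and~\ref{as:m} can be dropped from all upper bounds below.

\section{A Comparison Principle}
\label{sec:comp}
The loss from pruning can be controlled by any affine upper bound on the Riccati maps near the optimal path.

\begin{thm}[Comparison]
\label{thm:comp}
Let Assumption~\ref{as:f} hold. For $t=2,\ldots,T$, let $\mathcal A_t$ be an affine, order-preserving map of symmetric matrices such that
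\[
\rho_{t,x}(\Sigma)\preceq\mathcal A_t(\Sigma)\quad\text{if }\Sigma\succeq0\text{ and }\dX(x,x_t^*)\le r_t .
\]
Define $\Gamma_1:=\Sigma_1^*$ and $\Gamma_t:=\mathcal A_t(\Gamma_{t-1}+\epsilon I)$. Then some convex combination of the covariances in $C_T$ is at most $\Gamma_T$, and $V_T^{\epsilon,\delta}\le\log\det\Gamma_T$.
\end{thm}

We obtain such maps by freezing the Kalman gains of the optimal path. In the resulting filter, $\epsilon$ enlarges the process noise by a factor of at most $a$, and $\delta$ enlarges the measurement noise by a factor of at most $b$. The error covariance of a fixed-gain filter is a sum of separate noise contributions. Hence these factors do not compound over time or multiply each other.

\section{Sharp Error Bounds}
\label{sec:bounds}
\subsection{$\epsilon$-Suboptimal reductions}
We begin with the case in which only nodes with the same sensor state are compared.

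\begin{thm}[$\epsilon$-Reduction]
\label{thm:eps}
Under Assumption~\ref{as:w}, for every $T$,
\[
V_T^{\epsilon,0}-V_T^*\le(n-1)\log(1+\epsilon/\lambda).
\]
\end{thm}

\textit{Remark:} For fixed $\beta_*$, the bound of \cite[Thm.~3]{ALDP} tends to $(n\epsilon/\lambda)(1+\beta_*^2/\lambda^2)$ as $T\to\infty$. Thm.~\ref{thm:eps} is uniform in $T$ even when the optimal estimation error diverges.

\subsection{$(\epsilon,\delta)$-Suboptimal reductions}
Our main result contains Thm.~\ref{thm:eps} as the case $\delta=0$.

\begin{thm}[$(\epsilon,\delta)$-Reduction]
\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:w},
\begin{align}
V_T^{\epsilon,\delta}-V_T^*&\le(n-1)\log\kappa+\log b,\label{eq:main}\\
V_T^{\epsilon,\delta}-V_T^*&\le n\log\bigl(1+(\kappa-1)(1-e^{-D/n})\bigr).\label{eq:inst}
\end{align}
\end{thm}

The coefficient $n-1$ comes from the sorting step. A node is replaced only by nodes of no larger determinant, so none of its replacements is worse in every direction. The proof shows that this saving survives repeated pruning by convex combinations.

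The bound of \cite[Thm.~4]{ALDP} is $(\zeta_T-1)D+\epsilon\Delta_T$, where $\zeta_t=\prod_{s=1}^t(1+L_mr_s)$ and
\[
\Delta_T=\frac n\lambda\biggl(1+\frac{\beta_*}\lambda\sum_{t=1}^{T-1}\frac{\zeta_T}{\zeta_t}\Bigl(\frac{\beta_*}{\beta_*+\lambda}\Bigr)^{T-t}\biggr).
\]
The right side of \eqref{eq:inst} is at most
\[
(\kappa-1)\min\{n,D\}\le(b-1)D+n\epsilon/\lambda .
\]
Since $b\le\zeta_T$ and $n/\lambda\le\Delta_T$, it never exceeds the earlier bound. In fact, $b$ is only the last factor of the product $\zeta_T$. For $L_f=1$, $L_m\delta=0.01$, and $T=100$, one has $\zeta_T>10^{16}$ and $b=1.99$.

\textit{Remark:} The tolerances can be chosen without any knowledge of the optimal policy. The gap is at most $\gamma$ whenever both $\epsilon/\lambda$ and $L_mr_T$ are at most $e^{\gamma/n}-1$.

\subsection{Worst-case instances}
The next theorem shows that \eqref{eq:main} cannot be improved. Its examples do not depend on how ties are broken.

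\begin{thm}[Sharpness]
\label{thm:sharp}
Fix $n\ge1$, $\lambda>0$, and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] Fix also $T\ge3$, $\delta\ge0$, $L_f\ge0$, and $L_m>0$. The supremum of the gap over time-varying instances satisfying Assumptions~\ref{as:f}--\ref{as:w} equals $(n-1)\log\kappa+\log b$.
\item[(b)] Suppose in addition that $L_f>0$ and $b\ge a$. For each $D_0>0$ there is a sequence of time-invariant instances satisfying these assumptions along which $D\to D_0$, $\beta_*\to\lambda e^{D_0/n}$, and the gap tends to the right side of \eqref{eq:inst} at $D=D_0$.
\item[(c)] For $\delta=0$, the supremum of the gap over all horizons and all time-invariant instances with $A=I$ and $W=\lambda I$ equals $(n-1)\log(1+\epsilon/\lambda)$.
\end{enumerate}
\end{thm}

For fixed tolerances with $L_m\delta>0$, the worst-case gap is therefore bounded in $T$ if $L_f<1$. It equals $n\log T+O(1)$ if $L_f=1$, and $nT\log L_f+O(1)$ if $L_f>1$. By (b), this growth persists for time-invariant models with bounded peak error.

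\section{Applications}
\label{sec:app}
\subsection{Mapping and singular process noise}
The gas mapping model of \cite{ALDP} has $W=0$ and so violates Assumption~\ref{as:w}. That assumption can be replaced by a condition on windows of $\ell\ge1$ steps. Put $\Pi_t:=\Sigma_t^*$ for $t<\ell$, and
\[
\Pi_t:=\rho_{t,x_t^*}\circ\cdots\circ\rho_{t-\ell+1,x^*_{t-\ell+1}}(0)\quad\text{for }t\ge\ell .
\]

\begin{thm}[Singular noise]
\label{thm:sing}
Let Assumptions~\ref{as:f} and~\ref{as:m} hold, and let $\Sigma_T^*\succ0$. If $\Pi_t\succeq\lambda_\ell I$ for $1\le t<T$, where $\lambda_\ell>0$, then
\[
V_T^{\epsilon,\delta}-V_T^*\le n\log(b+\ell\epsilon/\lambda_\ell).
\]
When $\Sigma_0\succ0$, the following choices are valid.
\begin{enumerate}
\item[(a)] If $A_t=I$ and $W_t=0$, take $\ell=T$ and $\lambda_\ell=\lambda_{\min}(\Sigma_T^*)$.
\item[(b)] If $A$ and $W$ are constant, $(A,W^{1/2})$ is controllable, and $M_t(x)\preceq\bar mI$ throughout, take $\ell=n$ and a constant $\lambda_\ell$ that depends only on $A$, $W$, $\Sigma_0$, and $\bar m$.
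\end{enumerate}
\end{thm}

With $\delta=0$, case (a) covers gas mapping on a grid for any finite $\epsilon$, and case (b) gives a bound uniform in the horizon.

\subsection{Tracking with directional sensors}
Assumption~\ref{as:m} forces the kernel of $M_t(x)$ to be independent of $x$. It therefore excludes a linearized range-only or bearing-only sensor, whose measured direction turns as the vehicle moves. For small $\delta$, ordinary Lipschitz continuity is enough.

\begin{thm}[Directional sensors]
\label{thm:dir}
Let Assumptions~\ref{as:f} and~\ref{as:w} hold, and suppose that $\|G_t(x)-G_t(x')\|\le L_g\dX(x,x')$ for all $t,x,x'$. Put $\chi:=L_gr_T\beta_*\sqrt{n/\lambda}$. If $\chi+\chi^2<1$, then
\[
V_T^{\epsilon,\delta}-V_T^*\le n\log\frac{1+\epsilon/\lambda}{1-\chi-\chi^2}.
\]
\end{thm}

\section{Conclusion}
Over time-varying models satisfying Assumptions~\ref{as:f}--\ref{as:w}, with $T\ge3$ and $L_m>0$, the worst-case error of RVI is $(n-1)\log\max\{a,b\}+\log b$. A better guarantee in these parameters requires a different algorithm or a smaller class of models. We have not determined the exact worst case for time-invariant models at a fixed horizon when $a>b$, or the best constants in Thms.~\ref{thm:sing} and~\ref{thm:dir}.

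\appendices
\section*{Appendix A: Proof of Theorem \ref{thm:comp}}
\begin{lemma}
\label{lem:cover}
Every $(x,\Sigma)\in C_t$ has a \textit{cover}: nodes $(x^i,\Sigma^i)\in S_t$ and convex weights $\alpha_i$ that satisfy \eqref{eq:prune} and $\det\Sigma^i\le\det\Sigma$ for all $i$.
\end{lemma}
\begin{IEEEproof}
A retained node covers itself. A discarded node satisfies \eqref{eq:prune} with nodes that were scanned before it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:comp}]
We show by induction that $C_t$ contains nodes within distance $r_t$ of $x_t^*$ whose covariances have a convex combination at most $\Gamma_t$. For $t=1$, take $(x_1^*,\Sigma_1^*)$.

Given such nodes at level $t-1$, replace each by its cover and multiply the weights. This gives nodes $(x^j,\Sigma^j)\in S_{t-1}$ within $r_{t-1}+\delta$ of $x_{t-1}^*$, and convex weights with $\sum_j\alpha_j\Sigma^j\preceq\Gamma_{t-1}+\epsilon I$. Apply $u_{t-1}^*$ at each of them. The children lie within $L_f(r_{t-1}+\delta)=r_t$ of $x_t^*$, and their average covariance is at most
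\[
\textstyle\sum_j\alpha_j\mathcal A_t(\Sigma^j)=\mathcal A_t\bigl(\sum_j\alpha_j\Sigma^j\bigr)\preceq\Gamma_t .
\]
The bound on $V_T^{\epsilon,\delta}$ follows because $\log\det$ is concave and monotone.
\end{IEEEproof}

\section*{Appendix B: Proof of Theorems \ref{thm:eps} and \ref{thm:main}}
We first recall standard facts about the Riccati map \cite{AM}, omitting the indices.

\begin{lemma}
\label{lem:gain}
For every $\Sigma\succeq0$ and every gain matrix $K$,
\[
\rho(\Sigma)\preceq(A-KG)\Sigma(A-KG)^\top+KK^\top+W,
\]
with equality at $K^\circ=A\Sigma G^\top(I+G\Sigma G^\top)^{-1}$. Also, $\rho(\Sigma)$ is nondecreasing in $\Sigma$ and nonincreasing in $M=G^\top G$.
\end{lemma}
\begin{IEEEproof}
The right side minus the left side equals $(K-K^\circ)(I+G\Sigma G^\top)(K-K^\circ)^\top$. For $\Sigma\succ0$, monotonicity follows from $\rho(\Sigma)=A(\Sigma^{-1}+M)^{-1}A^\top+W$. It extends to $\Sigma\succeq0$ by continuity.
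\end{IEEEproof}

Let $K_t$ be the gain $K^\circ$ at step $t$ of the optimal path, and let $F_t:=A_t-K_tG_t(x_t^*)$. With $\Sigma_0^*=\Sigma_0$,
\begin{equation}
\label{eq:opt}
\Sigma_t^*=F_t\Sigma_{t-1}^*F_t^\top+K_tK_t^\top+W_t .
\end{equation}
Define $\Phi_T:=I$, $\Phi_{t-1}:=\Phi_tF_t$, $Q_0:=\Phi_0\Sigma_0\Phi_0^\top$, and
\[
Q_t:=\Phi_t(K_tK_t^\top+W_t)\Phi_t^\top,\qquad 1\le t\le T.
\]
Iterating \eqref{eq:opt} gives
\begin{equation}
\label{eq:sum}
\Phi_t\Sigma_t^*\Phi_t^\top=\sum_{s=0}^tQ_s,\qquad\Sigma_T^*=\sum_{s=0}^TQ_s .
\end{equation}

\begin{lemma}
\label{lem:tube}
Let Assumption~\ref{as:m} hold, or let $\delta=0$. If $\dX(x,x_t^*)\le r_t$ and $\Sigma\succeq0$, then
\begin{equation}
\label{eq:affine}
\rho_{t,x}(\Sigma)\preceq F_t\Sigma F_t^\top+bK_tK_t^\top+W_t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $r_t\le r_T$, we have $M_t(x)\succeq M_t(x_t^*)/b$. Replacing $G_t(x)$ by $G_t(x_t^*)/\sqrt b$ can therefore only increase the Riccati map. Now apply Lemma~\ref{lem:gain} with the gain $\sqrt b\,K_t$.
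\end{IEEEproof}

\begin{lemma}
\label{lem:poly}
For $X,Q\succeq0$, the polynomial $s\mapsto\det(X+sQ)$ has degree at most $n$ and nonnegative coefficients. In particular, it is convex on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
For $X\succ0$ it equals $\det X\prod_i(1+s\xi_i)$, where $\xi_i\ge0$ are the eigenvalues of $X^{-1/2}QX^{-1/2}$. The general case follows by continuity.
\end{IEEEproof}

The next lemma lets us use the determinant ordering and the convex combination in a cover at the same time.

\begin{lemma}
\label{lem:h}
For $R\succeq0$, put $h_R(X):=\det(X+R)-\det X$. If $X^i\succeq0$ and $\sum_i\alpha_iX^i\preceq Y$ for finitely many convex weights $\alpha_i$, then $\min_ih_R(X^i)\le h_R(Y)$.
\end{lemma}
\begin{IEEEproof}
By adding $\tau I$ to $R$, $Y$, and each $X^i$ and letting $\tau\downarrow0$, we may assume that all these matrices are positive definite. Since $h_R(X)=\det R\cdot h_I(R^{-1/2}XR^{-1/2})$, we may also take $R=I$. It suffices to show that $h_I$ is monotone and log-concave on positive definite matrices. We have
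\begin{equation}
\label{eq:int}
h_I(X)=\int_0^1\psi(X+sI)\,ds,\quad\psi(P):=\det P\cdot\tr P^{-1}.
\end{equation}
The function $\psi$ is the sum of the principal minors of order $n-1$. Hence $\psi$ and $h_I$ are monotone.

Log-concavity of $\psi$ is a case of G\aa rding's inequality \cite{Garding}; we verify it directly. Fix $P\succ0$ and a symmetric matrix $E$. Let $\xi_i$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $P^{-1/2}EP^{-1/2}$. The numbers $p_i:=e_i^\top P^{-1}e_i/\tr P^{-1}$ are positive and sum to one, and
\[
\frac{\psi(P+\tau E)}{\psi(P)}=\prod_i(1+\tau\xi_i)\cdot\sum_i\frac{p_i}{1+\tau\xi_i}.
\]
The second derivative of its logarithm at $\tau=0$ is
\[
-\sum_i(1-p_i)^2\xi_i^2-\sum_{i\ne j}p_ip_j\xi_i\xi_j .
\]
This is nonpositive, because $2|p_ip_j\xi_i\xi_j|\le p_j^2\xi_i^2+p_i^2\xi_j^2$ and $\sum_{j\ne i}p_j^2\le(1-p_i)^2$.

It follows that $(X,s)\mapsto\psi(X+sI)$, extended by zero outside $\{X\succ0,\ 0\le s\le1\}$, is log-concave. Pr\'ekopa's theorem \cite{Prekopa} states that integrating a log-concave function on a Euclidean space over some of its variables gives a log-concave function of the others. By \eqref{eq:int}, $h_I$ is log-concave.
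\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:main}]
Let $\theta:=b/\kappa\in(0,1]$ and $R_t:=\sum_{s=t+1}^TQ_s$. Define the potential
\[
U_t(\Sigma):=\det(\Phi_t\Sigma\Phi_t^\top)+\theta\,h_{\kappa R_t}(\Phi_t\Sigma\Phi_t^\top).
\]
Note that $U_T=\det$. Starting from the root, we choose one node in each $S_t$, within $r_t+\delta$ of $x_t^*$, so that the potential never increases.

Let $(x,\Sigma)\in S_{t-1}$ be the node already chosen, and put $X:=\Phi_{t-1}\Sigma\Phi_{t-1}^\top$. Its child $(x^+,\Sigma^+)$ under $u_{t-1}^*$ satisfies $\dX(x^+,x_t^*)\le r_t$. Lemma~\ref{lem:tube} and $W_t+\epsilon I\preceq aW_t$ give
\[
\Phi_t\Sigma^+\Phi_t^\top\preceq X+bQ_t,\quad
\Phi_t(\Sigma^++\epsilon I)\Phi_t^\top\preceq X+\kappa Q_t .
\]
Take a cover $(x^i,\Sigma^i)$ of this child. Each $x^i$ lies within $r_t+\delta$ of $x_t^*$. The matrices $X^i:=\Phi_t\Sigma^i\Phi_t^\top$ satisfy $\sum_i\alpha_iX^i\preceq X+\kappa Q_t$. By Lemma~\ref{lem:h} and $Q_t+R_t=R_{t-1}$, \textit{some} index $i$ satisfies
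\begin{equation}
\label{eq:some}
h_{\kappa R_t}(X^i)\le\det(X+\kappa R_{t-1})-\det(X+\kappa Q_t).
\end{equation}
Since $\det\Sigma^i\le\det\Sigma^+$, \textit{every} index $i$ satisfies
\begin{align}
\det X^i&\le\det(\Phi_t\Sigma^+\Phi_t^\top)\le\det(X+bQ_t)\notag\\
&\le(1-\theta)\det X+\theta\det(X+\kappa Q_t).\label{eq:every}
\end{align}
The last step uses Lemma~\ref{lem:poly} and $b=\theta\kappa$. Choose an index for which \eqref{eq:some} holds, and add $\theta$ times \eqref{eq:some} to \eqref{eq:every}. The terms $\det(X+\kappa Q_t)$ cancel, leaving
\[
U_t(\Sigma^i)\le(1-\theta)\det X+\theta\det(X+\kappa R_{t-1})=U_{t-1}(\Sigma).
\]
This completes the step.

Thus some node in $S_T$ has determinant at most $U_0(\Sigma_0)$. Write $\det(Q_0+sR_0)=\sum_{k=0}^nc_ks^k$. By Lemma~\ref{lem:poly} and \eqref{eq:sum}, $c_k\ge0$ and $\sum_kc_k=\det\Sigma_T^*$. Therefore
\[
U_0(\Sigma_0)=c_0+b\sum_{k=1}^n\kappa^{k-1}c_k\le b\,\kappa^{n-1}\det\Sigma_T^* .
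\]
Taking logarithms gives \eqref{eq:main}. When $\delta=0$, all nodes used at level $t$ have sensor state $x_t^*$, so no continuity assumption is needed. This proves Thm.~\ref{thm:eps}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:inst}]
Apply Thm.~\ref{thm:comp} with $\mathcal A_t$ given by the right side of \eqref{eq:affine}. We claim that
\[
\Gamma_t\preceq\kappa\Sigma_t^*-(\kappa-1)W_t .
\]
This holds at $t=1$ because $\Sigma_1^*\succeq W_1$. If it holds at $t-1$, then $\Gamma_{t-1}+\epsilon I\preceq\kappa\Sigma_{t-1}^*$, since $\epsilon I\preceq(\kappa-1)W_{t-1}$. The claim at $t$ then follows from \eqref{eq:opt} and $b\le\kappa$.

Let $\xi_i\in(0,1]$ be the eigenvalues of $(\Sigma_T^*)^{-1}W_T$. Their product is $e^{-D}$, so their mean $\bar\xi$ is at least $e^{-D/n}$. By concavity of the logarithm, the gap is at most
\[
\sum_i\log\bigl(\kappa-(\kappa-1)\xi_i\bigr)\le n\log\bigl(\kappa-(\kappa-1)\bar\xi\bigr),
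\]
which gives \eqref{eq:inst}.
\end{IEEEproof}

\section*{Appendix C: Proof of Theorem \ref{thm:sharp}}
Only the lower bounds remain to be proved. All examples use Euclidean distance, diagonal matrices, and $W_t=\lambda I$. Any $M\succeq0$ is realized by $H=M^{1/2}$ and $N=I$. A coordinate with entry $\alpha$ in $A_t$ and entry $\mu$ in $M_t$ evolves by
\begin{equation}
\label{eq:scalar}
\sigma_t=\lambda+\frac{\alpha^2}{\sigma_{t-1}^{-1}+\mu}.
\end{equation}
We use a multiplicative form of McShane's extension \cite{McShane}.

\begin{lemma}
\label{lem:ext}
Let $\mu$ be a positive function on a finite set $\{x^j\}\subset\mathcal X$ with $\mu(x)\le(1+L_m\dX(x,x'))\mu(x')$ for all pairs in the set. Then $\mu$ extends to $\mathcal X$ with the same property.
\end{lemma}
\begin{IEEEproof}
Take $\min_j\mu(x^j)(1+L_m\dX(x,x^j))$. It agrees with $\mu$ on the finite set by hypothesis. The required bound follows from the triangle inequality and
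\[
1+L_m(s+s')\le(1+L_ms)(1+L_ms'),\quad s,s'\ge0.
\]
\end{IEEEproof}

For $p\in\mathbb R$, define
\[
\omega_t(p):=\begin{cases}1+L_m|p-r_t-\delta|,&t<T,\\ 1+L_m|p|,&t=T.\end{cases}
\]
By the same inequality, $\bar M/\omega_t(p)$ satisfies Assumption~\ref{as:m} for every fixed $\bar M\succeq0$.

\begin{IEEEproof}[Proof of (b), and of (a) when $b\ge a$ or $n=1$]
Let $\mathcal X=\mathbb R$, $x_0=0$, $\mathcal U=\{0,1\}$, and $f(p,u)=L_fp+u\delta$. Put $\nu:=\lambda(e^{D_0/n}-1)$. For a large parameter $m$, take $\Sigma_0=\lambda I$, $A=\sqrt{m\nu}\,I$, and
\[
M_t(p)=\frac{m^2I}{\omega_t(p)}\quad(t<T),\qquad M_T(p)=\frac{mI}{\omega_T(p)}.
\]
For $1\le t<T$, the set $S_t$ is a single node at $p=r_t+\delta$. Indeed, by induction the two children at level $t$ are at $r_t$ and $r_t+\delta$. If $\delta=0$ they coincide. If $\delta>0$, the second has the strictly smaller covariance, so it is scanned first and causes the other to be discarded. At level $T$ the better child is at $r_T$, where $\omega_T=b$.

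Let $m\to\infty$. By \eqref{eq:scalar}, every trajectory has $\Sigma_t\to\lambda I$ for $t<T$ and $\Sigma_T\to(\lambda+\nu\omega_T(p_T))I$. The zero control sequence attains the least possible value $\omega_T=1$. Hence $D\to D_0$, $\beta_*\to\lambda+\nu$, and the gap tends to
\[
n\log\frac{\lambda+b\nu}{\lambda+\nu}=n\log\bigl(1+(b-1)(1-e^{-D_0/n})\bigr).
\]
As $D_0\to\infty$ this tends to $n\log b$, which proves (a) in the stated cases.

For (b), we remove the time dependence of $M_t$. Add a second coordinate $q$ to the sensor state, with $q_0=0$ and $q_t=L_fq_{t-1}+Z$. The motion model is still $L_f$-Lipschitz. All nodes of a level share the same $q$, so RVI behaves as before. On the finitely many states reachable at times $1,\ldots,T$, set $M(p,q_t):=M_t(p)$. Since $L_f>0$, the values $q_t$ are distinct and their spacings are proportional to $Z$. For each $m$, Assumption~\ref{as:m} therefore holds on these states when $Z$ is large enough. Lemma~\ref{lem:ext} extends $M$ to $\mathbb R^2$.
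\end{IEEEproof}

In the remaining examples, $[s,s']$ denotes the matrix $\diag(sI_{n-1},s')$.

\begin{IEEEproof}[Proof of (a) when $a>b$ and $n\ge2$]
Let $x=(p,q)\in\mathbb R^2$, $x_0=0$, and $\Sigma_0=\lambda I$. The controls are $(u,u')\in\{0,1\}^2$. At every step, $p$ becomes $L_fp+u\delta$. The new value of $q$ is $Zu'$ at step $T-2$ and zero at all other steps, where $Z>\delta$. Assumption~\ref{as:f} holds. Let $M_t=\bar M_t/\omega_t(p)$, with $\bar M_t$ and the positive diagonal matrices $A_t$ given by
\[
\begin{array}{c|c|c}
\text{step}&A_t^2&\bar M_t\\\hline
t\le T-3&{[1,1]}&{[1,1]}\\
T-2,\ q=0&{[m^2,m^2]}&{[m^2,m]}\\
T-2,\ q=Z&{[m^2,m^2]}&{[m,m^2]}\\
T-1&{[\epsilon/(\lambda+m),1]}&{[m^{-2},m^{-2}]}\\
T&{[m,m^2]}&{[m^{-2},m]}
\end{array}
\]
For each $m$, choose $Z$ so large that $M_{T-2}$ satisfies Assumption~\ref{as:m} on the reachable states. Extend its diagonal entries by Lemma~\ref{lem:ext}.

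Let $m\to\infty$. Along a fixed control sequence, neither $\Sigma_{T-3}$ nor the values $\omega_t(p_t)$ depend on $m$. By \eqref{eq:scalar}, every trajectory with $q_{T-2}=0$ has
\begin{equation}
\label{eq:good}
\begin{aligned}
\Sigma_{T-2}&=[\Theta(1),\Theta(m)],\\
\Sigma_{T-1}&=[\lambda+o(1),\Theta(m)].
\end{aligned}
\end{equation}
A trajectory with $x_{T-2}=(r_{T-2}+\delta,Z)$ has $\Sigma_{T-2}=[s,\Theta(1)]$, where $s\le\lambda+m$ and $s/m\to1$. Hence it has
\begin{equation}
\label{eq:bad}
\Sigma_{T-1}=[s',\Theta(1)],\quad s'\le\lambda+\epsilon,\quad s'\to\lambda+\epsilon .
\end{equation}

We now follow RVI. Up to level $T-3$ it keeps one node per level, as in the previous example. At level $T-2$ the same argument applies to each value of $q$ separately, because $Z>\delta$. Two nodes survive, at $(r_{T-2}+\delta,0)$ and $(r_{T-2}+\delta,Z)$.

All their children are within $\delta$ of one another. Consider the child with $u=1$ of the second node. If $\delta>0$, its covariance is strictly smaller than that of its sibling with $u=0$; otherwise the two coincide. By \eqref{eq:good} and \eqref{eq:bad}, for large $m$ it also has a smaller determinant than the children of the first node, and its covariance is at most theirs plus $\epsilon I$. So it is the only node in $S_{T-1}$. Its best child has $\omega_T=b$.

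If the first entry $\sigma$ of $\Sigma_{T-1}$ stays bounded, then \eqref{eq:scalar} gives
\[
\det\Sigma_T=m^n\sigma^{n-1}\omega_T(p_T)(1+o(1)).
\]
RVI therefore returns the determinant $m^n(\lambda+\epsilon)^{n-1}b\,(1+o(1))$. The zero control sequence achieves $m^n\lambda^{n-1}(1+o(1))$. The lower limit of the gap is thus at least $(n-1)\log a+\log b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
We may assume $n\ge2$, $\epsilon>0$, and $T\ge4$. Choose distinct points $\mathsf i_0,\ldots,\mathsf i_{T-3}$, $\mathsf g_1,\ldots,\mathsf g_{T-2}$, and $\mathsf c_2,\ldots,\mathsf c_T$ of $\mathbb R$, and start at $\mathsf i_0$. There are two controls. From $\mathsf i_{k-1}$ they lead to $\mathsf i_k$ and $\mathsf g_k$, except that both lead from $\mathsf i_{T-3}$ to $\mathsf g_{T-2}$. From $\mathsf g_k$, and from $\mathsf c_k$ with $k<T$, both lead to $\mathsf c_{k+1}$. Elsewhere $f$ is arbitrary. Call the trajectory through $\mathsf g_k$ path $k$.

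Let $d_{T-2}:=T\lambda$ and $d_{k-1}:=2^n(d_k+2\lambda)$. Take $A=I$ and $\Sigma_0=sI$ with $s>\max\{d_1,T(\lambda+\epsilon)\}$. Set
\[
M(\mathsf g_k)=[k(\lambda+\epsilon),d_k]^{-1}-(s+(k-1)\lambda)^{-1}I\succeq0,
\]
$M(\mathsf c_T)=[0,1/\lambda]$, and $M=0$ elsewhere. On path $k$,
\[
\Sigma_t=[k\epsilon+(t+1)\lambda,\ d_k+(t-k+1)\lambda],\quad k\le t<T.
\]
For $2\le k\le T-2$, the nodes at $\mathsf c_{k+1}$ belong, by induction, to paths $k-1$ and $k$. The first entry on path $k$ is larger by exactly $\epsilon$, and by a factor of at most $2$. Its last entry is smaller by a factor of at least $2^n$. So path $k$ is scanned first and path $k-1$ is discarded.

RVI therefore returns path $T-2$. As $T\to\infty$, the last entry of $\Sigma_T$ tends to $2\lambda$ uniformly over the paths, since $d_k\ge T\lambda$. Comparison with path $1$ shows that the gap is at least
\[
(n-1)\log\frac{(T-2)\epsilon+(T+1)\lambda}{\epsilon+(T+1)\lambda}+o(1),
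\]
which tends to $(n-1)\log a$.
\end{IEEEproof}

\section*{Appendix D: Proof of Theorem \ref{thm:sing}}
\begin{IEEEproof}
Apply Thm.~\ref{thm:comp} with the maps in \eqref{eq:affine}. Unrolling the recursion and using \eqref{eq:sum} gives
\[
\Gamma_T\preceq b\,\Sigma_T^*+\epsilon\sum_{t=1}^{T-1}\Phi_t\Phi_t^\top .
\]
For $1\le t<T$ we have
\[
\lambda_\ell\Phi_t\Phi_t^\top\preceq\Phi_t\Pi_t\Phi_t^\top\preceq\sum_{s=\max\{0,t-\ell+1\}}^tQ_s .
\]
The second inequality is \eqref{eq:sum} when $t<\ell$. When $t\ge\ell$, it follows by applying Lemma~\ref{lem:gain} with the gain $K_s$ at each of the $\ell$ steps defining $\Pi_t$. On summing over $t$, each $Q_s$ occurs at most $\ell$ times. Thus $\Gamma_T\preceq(b+\ell\epsilon/\lambda_\ell)\Sigma_T^*$, which proves the bound.

In case (a), the covariances are positive definite and nonincreasing, so $\Pi_t=\Sigma_t^*\succeq\Sigma_T^*\succ0$.

In case (b), let $\bar\rho$ be the Riccati map with $M=\bar mI$. It satisfies
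\[
\range\bar\rho(\Sigma)=A\range\Sigma+\range W.
\]
By controllability, the $n$-fold iterate $\bar\rho^{\,n}(0)$ is positive definite. Controllability also gives $\range A+\range W=\mathbb R^n$, so $\bar\rho$ preserves positive definiteness. By Lemma~\ref{lem:gain}, $\Pi_t\succeq\bar\rho^{\,n}(0)$ for $t\ge n$, and $\Sigma_t^*\succeq\bar\rho^{\,t}(\Sigma_0)\succ0$ for all $t$. Take $\lambda_\ell$ to be the least eigenvalue among $\bar\rho^{\,n}(0)$ and $\bar\rho^{\,t}(\Sigma_0)$, $1\le t<n$.
\end{IEEEproof}

\section*{Appendix E: Proof of Theorem \ref{thm:dir}}
\begin{IEEEproof}
Put $g:=L_gr_T$ and $\eta:=g\sqrt{n\lambda}$. If $L_gr_T=0$, run the argument with a small $g>0$ and $\chi=g\beta_*\sqrt{n/\lambda}$, and let $g\downarrow0$.

Let $\dX(x,x_t^*)\le r_t$ and $E:=G_t(x)-G_t(x_t^*)$. Then $\|E\|\le g$, so $E\Sigma E^\top\preceq g^2\tr(\Sigma)I$ for $\Sigma\succeq0$. Also $A_t-K_tG_t(x)=F_t-K_tE$, and
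\begin{multline*}
(F_t-K_tE)\Sigma(F_t-K_tE)^\top\\
\preceq(1+\eta)F_t\Sigma F_t^\top+(1+\eta^{-1})K_tE\Sigma E^\top K_t^\top .
\end{multline*}
By Lemma~\ref{lem:gain}, Thm.~\ref{thm:comp} therefore applies with
\begin{multline*}
\mathcal A_t(\Sigma):=(1+\eta)F_t\Sigma F_t^\top+W_t\\
+\bigl(1+(1+\eta^{-1})g^2\tr\Sigma\bigr)K_tK_t^\top .
\end{multline*}

Let $\bar\kappa:=a/(1-\chi-\chi^2)$. We claim that $\Gamma_t+\epsilon I\preceq\bar\kappa\Sigma_t^*$. This holds at $t=1$ because $\Sigma_1^*\succeq\lambda I$. For $t\ge2$, \eqref{eq:opt} and $\beta_*\ge\lambda$ give
\begin{gather*}
\eta F_t\Sigma_{t-1}^*F_t^\top\preceq\eta\beta_*I\preceq\chi W_t,\\
(1+\eta^{-1})g^2\tr\Sigma_{t-1}^*\le g^2n\beta_*+\chi\le\chi^2+\chi .
\end{gather*}
The claim at $t-1$ and $W_t+\epsilon I\preceq aW_t$ then imply
\begin{multline*}
\Gamma_t+\epsilon I\preceq\bar\kappa F_t\Sigma_{t-1}^*F_t^\top+(a+\bar\kappa\chi)W_t\\
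+\bigl(1+\bar\kappa(\chi+\chi^2)\bigr)K_tK_t^\top .
\end{multline*}
The last two coefficients are at most $a+\bar\kappa(\chi+\chi^2)=\bar\kappa$, so \eqref{eq:opt} gives the claim at $t$. Hence $\Gamma_T\preceq\bar\kappa\Sigma_T^*$, and Thm.~\ref{thm:comp} completes the proof.
\end{IEEEproof}

\end{document}
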